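# Off-policy Evaluation for Multiple Actions under Arbitrary Unobserved Confounding with One Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) estimates the value of a policy from data collected under another policy. When several simultaneous actions are confounded, existing methods can work with one auxiliary variable, but they need an identifiable latent model and a completeness condition. Both restrict the unobserved confounder. We show that these restrictions can be dropped when the auxiliary variable sets the *precision*, or inverse temperature, of a softmax behaviour policy. One scalar per trajectory, varying over an arbitrarily short interval, then identifies the value of every policy. The confounder may have any dimension and any memory, and the actions may be coordinated in any way. Our main theorem determines the statistical cost. For every compact, star-shaped class of hidden action scores that contains a single-action score, and every horizon of at least three, the minimax error from $n$ trajectories is $n^{-\omega/2+o(1)}$. Here $\omega$ is the probability that a planar Brownian motion started at zero reaches the logged precisions before it reaches a complex zero of a softmax normaliser in the class. The exponent does not depend on the horizon. As the number of actions grows, it tends to zero exactly when these zeros approach the segment between zero and the lowest logged precision, as they do at a phase transition.

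## CCS Concepts

• **Computing methodologies → Reinforcement learning; Causal reasoning and diagnostics**.

## Keywords

Off-policy Evaluation, Multiple Actions, Unobserved Confounder, Minimax Rate, Partition Function Zeros

## 1 Introduction

A new treatment regimen or recommendation policy often has to be assessed from existing records. Off-policy evaluation (OPE) does this by correcting for the difference between the *behaviour policy*, which produced the records, and the *target policy*. The usual corrections fail if the behaviour policy used information that was never recorded.

Consider a clinician who prescribes several drugs for hypertension at each visit. The prescriptions reflect frailty, diet, adherence and earlier side effects, little of which enters the record. Some of these factors affect one drug and some affect all of them. They persist between visits and respond to past treatment. There is no reason to expect a low-dimensional summary of them.

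The paper [1], building on Miao et al. [2], proposes to handle all the actions with a single auxiliary variable. Its argument needs the joint law of actions and confounder to be identified up to relabelling (*equivalence*). It also needs the auxiliary variable to capture all variation in the confounder (*completeness*), and the confounder to be independent of the current state. In the Gaussian factor model of [2, Proposition 1], a $q$-dimensional confounder calls for $q$ instruments and $2q+1$ actions. This leaves open whether one auxiliary variable can suffice when the confounder is unrestricted, and how much data it would need.

We answer both questions for an auxiliary variable that changes *how sharply* the agent acts on its information. A softmax system that ranks actions using unlogged features has such a variable whenever its temperature is randomised across sessions. In the clinic, it could model variation in the attention available for a decision. At zero precision the agent would act at random, and the records would form a randomised trial. We never observe precisions near zero. However, the law of a trajectory is analytic in the precision, whatever the confounder does, so the trial can be recovered by extrapolation.

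The cost of the extrapolation depends on the complex zeros of the softmax normaliser, known in statistical physics as Fisher zeros. Regions without zeros give upper bounds. The main work of this paper is the converse: a confounder can exploit every zero against every estimator. Our contributions are as follows.

- We identify all policy values from one scalar per trajectory, with no factor model, completeness condition or Markov property (Theorem 4.1). If the precision is an unknown function of the auxiliary variable, two actions can calibrate it (Theorem 4.2).
- We determine the exact minimax exponent for general classes of behaviour policies and attain it by a one-dimensional regression (Theorem 5.1).
- We characterise when this exponent survives as the number of actions grows (Theorem 5.2). We compute it for separately chosen actions and find a sharp threshold for coordinated actions (Section 6).

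## 2 Related Work

### 2.1 OPE with unobserved confounders

Proxy methods allow persistent confounders, but require proxies at every step that satisfy rank, completeness or bridge-function conditions [3, 4]. The instrumental variable method of Xu et al. [5] uses an instrument at every step and restricts how the confounder enters the model.

For multiple treatments, Wang and Blei [6] proposed to exploit a factor model, and D'Amour [7] showed that this alone does not identify effects. Auxiliary variables restore identification in [1, 2], which are the closest works to ours. Recent alternatives assume a categorical confounder with conditionally independent treatments [8], or one proxy with a complete error mechanism [9].

Our assumptions are not nested with these. We specify how the auxiliary variable acts and leave the confounder free. We know of no earlier identification theorem or minimax rate for this setting.

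### 2.2 Extrapolation and zeros of partition functions

Changes in noise level identify linear models in Rigobon [10] and Lewbel [11]. Extrapolation in a noise level underlies the SIMEX method for measurement error [12], and Arellano and Bonhomme [13] use analytic continuation to identify selection models. Theorem 4.1 combines these ideas in a sequential model with arbitrary heterogeneous effects.

Least-squares extrapolation of analytic functions, and the role of harmonic measure in it, are known [14, 15]. Harmonic measure also gives minimax rates for extrapolation across a gap in overlap [16]. Our upper bound adapts this method. Our lower bound must do more, because the regression function is restricted to mixtures of softmax probabilities. We show that these mixtures are as hard to extrapolate as arbitrary bounded analytic functions on the zero-free region.

The link between zeros and phase transitions is due to Yang and Lee [17] and Fisher [18]. Barvinok [19] uses zero-free regions for approximation algorithms.

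## 3 Preliminaries

### 3.1 Data-Generating Process

At step $t=1,\dots,T$ the system has an observed state $S_t$ and an unobserved confounder $U_t$, both in arbitrary standard Borel spaces. The agent takes $d$ binary actions $A_t\in\mathcal A=\{-1,1\}^d$ and receives a reward $R_t\in[0,1]$. The full and observed histories are

$$X_t=(S_1,U_1,A_1,R_1,\dots,S_t,U_t),\qquad H_t=(S_1,A_1,R_1,\dots,S_t).$$

The environment consists of a law for $X_1$ and arbitrary kernels for $(R_t,S_{t+1},U_{t+1})$ given $(X_t,A_t)$. Each logged trajectory also carries one auxiliary variable $Z>0$.

### 3.2 Problem Formulation

We observe $n$ independent copies of $(Z,S_1,A_1,R_1,\dots,S_T,A_T,R_T)$. A target policy $\pi$ chooses actions with probabilities $\pi_t(a\mid H_t)$, which may be deterministic. Our goal is its value in the same environment,

$$\eta^\pi=\mathbb E^\pi[\bar R],\qquad \bar R=\frac1T\sum_{t=1}^TR_t .$$

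The value is *identified* if any two processes that satisfy our assumptions and have the same observed law have the same value.

### 3.3 Challenges of evaluating policy value

Let $T=1$ and let $U$ be a random sign. Suppose one action $A$ is drawn with probability proportional to $e^{zUA}$, and the reward is Bernoulli with mean $\eta+UA/4$. Every target policy has value $\eta$. In the logs, $A$ is uniform and independent of the reward, whose mean is

$$\eta+\tfrac14\tanh z. \tag{1}$$

For fixed $z$, these data also fit an unconfounded process whose value is (1). Further actions, and instruments that shift them, do not help if $U$ affects only $A$. Variation in $z$ does reveal the bias. We now show that it does so in general.

## 4 Identification of policy value

### 4.1 The Auxiliary Variable Assumption

**Assumption 1.**

*(i) Independence and exclusion: $Z$ is independent of $X_1$, and the environment kernels do not depend on $Z$.*

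*(ii) Precision: there are unknown measurable scores $\theta_t=\theta_t(X_t)\in\mathbb R^{\mathcal A}$ such that*

$$\mathbb P(A_t=a\mid X_t,Z=z)=\frac{e^{z\theta_t(a)}}{\sum_{a'}e^{z\theta_t(a')}} .$$

At any single value of $z$, part (ii) allows every behaviour policy with positive probabilities. It restricts only how the policy changes with $z$. The scores need not be related to the rewards.

### 4.2 Identification of policy value

Define

$$N_\theta(z)=2^{-d}\sum_a e^{z\theta(a)},\qquad F_{\theta,a}(z)=\frac{e^{z\theta(a)}}{N_\theta(z)},\qquad G=\bar R\prod_{t=1}^T2^d\pi_t(A_t\mid H_t).$$

The observable variable $G$ is the importance-weighted return that we would use if the logged actions were uniform.

**Theorem 4.1.** *Suppose Assumption 1 holds and the support of $Z$ has an accumulation point in $(0,\infty)$. Then*

$$m(z):=\mathbb E[G\mid Z=z]=\mathbb E^\pi\Big[\bar R\prod_{t=1}^TF_{\theta_t,A_t}(z)\Big] \tag{2}$$

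*has a unique real-analytic extension to $(0,\infty)$, and $\eta^\pi=\lim_{z\downarrow0}m(z)$. Hence the value of every target policy is identified.*

*Proof.* See Appendix A.1. □

*Remark 1.* The scores need not be bounded or have any moments. The proof applies to any finite action set.

*Remark 2.* A similar argument covers continuous actions $A_t=\mu_t(X_t)+Z^{-1/2}\epsilon_t$, with independent standard Gaussian noise and a target policy that has densities. Up to a known factor, $\mathbb E[\bar R\prod_t\pi_t(A_t\mid H_t)\mid Z=z]$ equals $\mathbb E^\pi[\bar R\exp(-\frac z2\sum_t\|A_t-\mu_t\|^2)]$. This is a Laplace transform whose limit at zero is $\eta^\pi$.

In observational records we may see only a variable $W$, such as workload, that determines the precision in an unknown way. With one action and one step, identification can then fail. In (1), let $W$ be uniform on $[\frac14,\frac12]$, and put $z=\operatorname{artanh}(W+c)$ and $\eta=\frac12-\frac c4$. The observed law is the same for all $c\in[0,\frac14]$. A second action can remove this ambiguity.

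**Theorem 4.2.** *Suppose we observe $W$ in place of $Z$, where $Z$ is an unknown function of $W$. Let Assumption 1 hold with $W$ as the independent, excluded and conditioning variable, and let the support of $Z$ have an accumulation point in $(0,\infty)$. Suppose the first score has the form*

$$\theta_1(a)=h_1a_1+h_2a_2+\theta'(a_3,\dots,a_d),$$

*where $h_1,h_2,\theta'$ are unknown functions of $X_1$, $h_1h_2\ge0$ almost surely, and $\mathbb P(h_1h_2>0)>0$. Then the value of every target policy is identified.*

*Proof.* See Appendix A.1. □

The condition says that two actions are chosen separately and are never pushed in opposite directions, as with two drugs for the same indication. Their rate of agreement then measures the precision.

## 5 Estimation

We now fix a class of scores and determine the best possible accuracy.

**Assumption 2.**

*(i) All scores lie in a known compact set $\Theta\subset\mathbb R^{\mathcal A}$. It is star-shaped, meaning that $s\Theta\subset\Theta$ for $0\le s\le1$. It contains the score $a\mapsto ha_1$ for some $h>0$.*

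*(ii) $Z$ takes values in $I=[z_0,z_1]$, where $0<z_0<z_1$, and has a density at least $p_0>0$ on $I$.*

Part (i) says that the confounder may act more weakly than the bound allows, and may act on one action alone. Define the set of Fisher zeros and its complement by

$$\mathcal Z=\{\zeta\in\mathbb C:N_\theta(\zeta)=0\text{ for some }\theta\in\Theta\},\qquad \mathcal D=\mathbb C\setminus\mathcal Z .$$

The set $\mathcal Z$ is closed, symmetric under conjugation and disjoint from $\mathbb R$. It is nonempty because it contains the zeros of $\cosh(hz)$. Since $N_{s\theta}(z)=N_\theta(sz)$, it contains the ray $[1,\infty)\zeta$ whenever it contains $\zeta$. Thus $\mathcal D$ is star-shaped about zero. Let

$$\omega=\mathbb P(\text{planar Brownian motion started at }0\text{ hits }I\text{ before }\mathcal Z). \tag{3}$$

This is the harmonic measure of $I$ in $\mathcal D\setminus I$, seen from zero.

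For $\lambda>1$, let $E_\lambda$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\lambda$. Lemma A.1 gives a number $\lambda$ and a conformal bijection $\varphi:\mathcal D\to E_\lambda$ that is real on $\mathbb R$ and maps $I$ onto $[-1,1]$. Our estimator has three steps.

1. Compute $G_i$ and $\varphi(Z_i)$ for each trajectory.
2. Regress $G_i$ on $\varphi(Z_i)$ by least squares, using a polynomial of degree $k=\lfloor\log n/(2\log\lambda)\rfloor$.
3. Evaluate the polynomial at $\varphi(0)$ and truncate the result to $[0,1]$. Call it $\hat\eta$.

**Theorem 5.1.** *Fix $d$, $T$, $\Theta$, the law of $Z$ and any target policy $\pi$. Let $\mathcal M$ be the class of all processes satisfying Assumptions 1 and 2. Then $0<\omega<1$, and for each $\varepsilon>0$ the following hold for all large $n$.*

*(i) For every $T\ge1$,*

$$\sup_{\mathcal M}\mathbb E|\hat\eta-\eta^\pi|\le n^{-\omega/2+\varepsilon}.$$

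*(ii) If $T\ge3$, every estimator $\tilde\eta$ satisfies*

$$\sup_{\mathcal M}\mathbb E|\tilde\eta-\eta^\pi|\ge n^{-\omega/2-\varepsilon}.$$

*Proof.* See Appendices A.2 and A.3. □

*Remark 3.* In the lower bound, the first step places a pole at any chosen Fisher zero. The other two steps supply a polynomial that cancels the unwanted factor. Mixing over the confounder then reproduces Cauchy's integral formula.

*Remark 4.* Small violations of the model cause small errors. Suppose the regression of $G$ is within $\delta$ of the form (2) on $I$, and put $\delta_n=\max(\delta,n^{-1/2})$. With $k=\lfloor\log(1/\delta_n)/\log\lambda\rfloor$, the weight bound (6) below gives error $O(\delta_n^{\,\omega-\varepsilon})$.

Next we let the number of actions grow.

**Theorem 5.2.** *Fix $I$. Let $\Theta_d$ be a sequence of classes satisfying Assumption 2(i), with zero sets $\mathcal Z_d$ and exponents $\omega_d$. Along any subsequence,*

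$$\omega_d\to0\quad\Longleftrightarrow\quad\operatorname{dist}(\mathcal Z_d,[0,z_0])\to0 .$$

*Proof.* See Appendix A.4. □

These theorems concern the exponent. The required sample size can still be exponential in $dT$. This is unavoidable even without confounding, since uniform logging follows a given action sequence with probability $2^{-dT}$. Familiar structure removes the exponential dependence on $T$ or on $d$. Write

$$\Theta_{\rm sep}=\Big\{a\mapsto\sum_ih_ia_i:\ |h_i|\le h\Big\}$$

for the class in which actions are chosen separately given the full history.

**Corollary 5.3.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$.*

*(i) Suppose the state space is finite and $\mathbb P(S_t=s\mid Z=z)\ge c_0>0$ for all $t,s,z$. Suppose $U_t$ is independent of the past given $S_t$, the score depends only on $(S_t,U_t)$, and the law of $(R_t,S_{t+1})$ depends only on $(S_t,U_t,A_t)$. Then a Markov target policy can be evaluated with expected error at most $CTn^{-\omega/2+\varepsilon}$, where $C$ does not depend on $T$.*

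*(ii) Suppose $T=1$, $\Theta=\Theta_{\rm sep}$, and the mean reward given $(X_1,A_1)$ is additive in the actions. Then any fixed action vector can be evaluated with expected error at most $Cdn^{-\omega/2+\varepsilon}$, where neither $C$ nor $\omega$ depends on $d$.*

*Proof.* See Appendix A.5. □

## 6 Examples

### 6.1 Separately chosen actions

For $\Theta_{\rm sep}$ we have $N_\theta(z)=\prod_i\cosh(zh_i)$. Hence $\mathcal Z=\{iy:|y|\ge\pi/(2h)\}$ for every $d$. The map $x(z)=\exp\{2\operatorname{arsinh}(2hz/\pi)\}$ sends $\mathcal D$ conformally onto $\mathbb C\setminus(-\infty,0]$, with $x(0)=1$. Put $x_j=x(z_j)$ and

$$\Psi(x)=\int_0^x\frac{ds}{\sqrt{s(x_0-s)(x_1-s)}} .$$

By the Schwarz–Christoffel formula, $\Psi$ maps the upper half-plane onto a rectangle in which $(-\infty,0]$ and $[x_0,x_1]$ become opposite sides. Its real part, reflected across the real axis and normalised, is the required harmonic function. Therefore

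$$\omega=\Psi(1)/\Psi(x_0). \tag{4}$$

For example, take $h=1/2$ and $I=[1/2,2]$. The confounder may change the odds of each action by a factor of about $1.6$ at the lowest precision and $7.4$ at the highest. Equation (4) gives $\omega\approx0.61$. The optimal error therefore decays roughly as $n^{-0.31}$, for any fixed number of actions.

For this class with $d\ge3$, the lower bound already holds at $T=1$ (see the end of Appendix A.3). The exponent is thus also exact for confounders without memory.

### 6.2 Coordinated actions

Suppose the confounder may make the agent prefer to give all the drugs or none. A simple model is the Curie–Weiss class

$$\Theta_d=\Big\{a\mapsto\frac{s}{2d}\Big(\sum_ia_i\Big)^2:0\le s\le1\Big\}\cup\{a\mapsto sa_1:0\le s\le1\}.$$

**Proposition 6.1.** *If $z_0<1$, then $\inf_d\omega_d>0$. If $z_0\ge1$, then $\omega_d\to0$.*

*Proof.* See Appendix A.4. □

The value is identified on both sides of this threshold. A polynomial rate with an exponent common to all $d$ is available exactly when some data are logged below the critical precision.

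## 7 Conclusion

One auxiliary variable suffices for multi-action OPE under arbitrary confounding if it sets the precision of the behaviour policy. The Fisher zeros of the policy class determine the optimal exponent. For the designer of a softmax system, this gives a reason to randomise and record the temperature even when the features cannot be logged.

The method requires the precision to be independent of the initial conditions and to leave the score functions unchanged. We have not determined the subpolynomial factors in the rate, the exact exponent for general classes when $T\le2$, or the rate under the unknown precision of Theorem 4.2. The estimator has not been tested empirically.

## A Appendix

Constants $c,C>0$ may change from line to line and never depend on $n$ or $k$. We write $\|\nu\|$ for the total variation norm of a measure and $\mathsf T_k$ for the Chebyshev polynomial of degree $k$. We use the following classical facts.

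- If $P$ has degree at most $k$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le k^2$ on $[-1,1]$ (Markov), and $|P|\le\lambda^k$ on $\overline{E_\lambda}$ (Bernstein).
- A function analytic and bounded by $M$ on $E_\lambda$ is the sum there of its Chebyshev series, whose $j$th coefficient is at most $2M\lambda^{-j}$ in modulus.
- Almost surely, planar Brownian motion hits a given segment and avoids a given point at all positive times. In every initial time interval, it also makes a closed loop surrounding its starting point.

### A.1 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Consider the law of a full trajectory under uniformly random actions. Relative to this law, the logged law given $Z=z$ has density $\prod_tF_{\theta_t,A_t}(z)$, and the target law has density $\prod_t2^d\pi_t(A_t\mid H_t)$. This proves (2).

Adding a constant to $\theta$ does not change $F_{\theta,a}$, so suppose $\max_a\theta(a)=0$. For $z=x+iy$ in the sector $|y|<2^{-d}x$,

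$$\Big|\sum_ae^{z\theta(a)}-\sum_ae^{x\theta(a)}\Big|\le\sum_a|y\theta(a)|e^{x\theta(a)}\le\frac{2^d|y|}{ex}<\frac12 .$$

Since $\sum_ae^{x\theta(a)}\ge1$, every $F_{\theta,a}$ is analytic on this sector and bounded by $2^{d+1}$. The right side of (2) is therefore analytic there. As $z\downarrow0$, it tends to $\eta^\pi$ by dominated convergence.

If two processes have the same observed law, their functions $m$ agree on the support of $Z$ by continuity. They agree on $(0,\infty)$ by the identity theorem, so their values are equal. □

**Theorem 4.2.** We have $\mathbb E[G\mid W]=m(Z)$ and $\mathbb E[A_{1,1}A_{1,2}\mid W]=\kappa(Z)$, where

$$\kappa(z)=\mathbb E[\tanh(z|h_1|)\tanh(z|h_2|)].$$

The sector bound shows that $\kappa$ is analytic on $(0,\infty)$ and may be differentiated under the expectation. Hence $\kappa'>0$ and $\kappa(0+)=0$. So $m\circ\kappa^{-1}$ is analytic on $(0,\kappa(\infty))$ and tends to $\eta^\pi$ at zero.

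Take two processes with the same observed law. They give the same law of $(\kappa(Z),m(Z))$. Their functions $m\circ\kappa^{-1}$ thus agree on the support of $\kappa(Z)$, within the shorter of their two intervals of definition. This support has an accumulation point inside that interval, by the hypothesis on the process with the shorter interval. The identity theorem completes the proof. □

### A.2 Proof of Theorem 5.1(i)

Call an open set $D\ne\mathbb C$ *admissible* if it contains $\mathbb R$, is symmetric under conjugation and is star-shaped about zero. Let $\omega(D)$ be the probability that Brownian motion from zero hits $I$ before leaving $D$. The set $\mathcal D$ is admissible, and $\omega=\omega(\mathcal D)$.

**Lemma A.1.** *For admissible $D$ there are $\lambda>1$ and a conformal bijection $\varphi:D\to E_\lambda$, real and increasing on $\mathbb R$, with $\varphi(I)=[-1,1]$. Write $\varphi(0)=-(\rho+\rho^{-1})/2$ with $1<\rho<\lambda$. Then*

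$$\omega(D)=1-\frac{\log\rho}{\log\lambda}\in(0,1). \tag{5}$$

*Proof.* The set $D$ is simply connected. By symmetry, it has a Riemann map onto the unit disc that is real and increasing on $\mathbb R$. After a real automorphism of the disc, the image of $I$ is $[-r,r]$ for some $r\in(0,1)$.

The normalised Riemann map of $E_\lambda$ is odd and real, and sends $[-1,1]$ to an interval $[-r_\lambda,r_\lambda]$. By Carathéodory's kernel theorem, $r_\lambda$ is continuous in $\lambda$. Comparison with an inscribed disc and a circumscribed strip, using the Schwarz lemma, shows that $r_\lambda\to0$ as $\lambda\to\infty$ and $r_\lambda\to1$ as $\lambda\to1$. Choose $\lambda$ with $r_\lambda=r$, and compose the first map with the inverse of the second.

On $D\setminus I$, write $\varphi=(\psi+\psi^{-1})/2$ with $1<|\psi|<\lambda$. The function $1-\log|\psi|/\log\lambda$ is bounded and harmonic. It tends to one at $I$ and to zero at $\partial D$. Optional stopping gives (5). □

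**Lemma A.2.** *Let $(Z_i,Y_i)$ be i.i.d., with $Z_i$ as in Assumption 2(ii) and $|Y_i|\le B$, where $B\ge1$. Suppose $f(z)=\mathbb E[Y_i\mid Z_i=z]$ extends analytically to $\mathcal D$, with $f(0)\in[0,1]$. Apply the estimator of Section 5 to the responses $Y_i$. Its expected error for $f(0)$ is at most*

$$C\Big(B+\sup_{\mathcal K}|f|\Big)n^{-\omega/2+\varepsilon},$$

*where $C$ and the compact set $\mathcal K\subset\mathcal D$ depend only on $\mathcal D,I,p_0,\varepsilon$.*

*Proof.* We may assume $k\ge1$. Put $v_i=\varphi(Z_i)$ and $v_0=\varphi(0)$. Split $[-1,1]$ into $4k^2$ equal cells. The density of $v_i$ is bounded below. By a Chernoff bound, each cell contains at least $cn/k^2$ points, except with probability at most $4k^2e^{-cn/k^2}$. The exceptional event is negligible because the error is at most one. Condition on a design outside it.

Let $P$ be a real polynomial of degree at most $k$. By Markov's inequality, $|P|$ is at least half its maximum on the cell where that maximum is attained. Bernstein's inequality then gives

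$$|P(v_0)|\le\rho^k\max_{[-1,1]}|P|\le Ck\rho^kn^{-1/2}\Big(\sum_{i=1}^nP(v_i)^2\Big)^{1/2}.$$

The least-squares prediction has the form $\sum_iw_iY_i$. Its weights satisfy $\sum_iw_iP(v_i)=P(v_0)$ for all such $P$, and $w_i=Q(v_i)$ for one such polynomial $Q$. Taking $P=Q$ gives $\|w\|_2^2=Q(v_0)$, and hence

$$\|w\|_2\le Ck\rho^kn^{-1/2},\qquad\|w\|_1\le Ck\rho^k. \tag{6}$$

The conditional standard deviation is therefore at most $CBk\rho^kn^{-1/2}$.

Fix $\lambda'\in(\rho,\lambda)$. Let $\mathcal K=\varphi^{-1}(\overline{E_{\lambda'}})$ and $M=\sup_{\mathcal K}|f|$. The degree-$k$ Chebyshev truncation of $f\circ\varphi^{-1}$ has error at most $CM\lambda'^{-k}$ on $[-1,1]$, and at most $CM(\rho/\lambda')^k$ at $v_0$. The weights reproduce this polynomial exactly. By (6), the conditional bias is at most $CMk(\rho/\lambda')^k$.

Finally, $\lambda^k\asymp n^{1/2}$, and $\rho/\lambda=\lambda^{-\omega}$ by (5). Taking $\lambda'$ close enough to $\lambda$ proves the bound. Truncation to $[0,1]$ cannot increase the error. □

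On each compact $\mathcal K\subset\mathcal D$, the functions $F_{\theta,a}$ are bounded uniformly over $\theta\in\Theta$, by compactness. So (2) is analytic on $\mathcal D$, is bounded on $\mathcal K$ uniformly over $\mathcal M$, and equals $\eta^\pi$ at zero. Lemma A.2, with $B=2^{dT}$ and $\varepsilon/2$ in place of $\varepsilon$, proves part (i). □

### A.3 Proof of Theorem 5.1(ii)

We use processes with a constant state whose only nonzero reward is $R_3$. Fix an action sequence $a^*=(a^1,a^2,a^3)$ that $\pi$ follows with probability $p^*>0$ in the first three steps of such a process. For a finite signed measure $\nu$ on $\Theta^3$, put

$$g_\nu(z)=\int F_{\theta_1,a^1}(z)F_{\theta_2,a^2}(z)F_{\theta_3,a^3}(z)\,d\nu(\theta_1,\theta_2,\theta_3).$$

The first lemma reduces the problem to finding a function $g_\nu$ that is small on $I$ and comparatively large at zero.

**Lemma A.3.** *If $\|\nu\|\le1$, there are two processes in $\mathcal M$ whose values differ by $p^*|g_\nu(0)|/(2T)$. The Kullback–Leibler divergence between their laws for one observed trajectory is at most $C\sup_Ig_\nu^2$, where $C$ does not depend on $\nu$.*

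*Proof.* Draw a confounder $U=(\theta_1,\theta_2,\theta_3,\sigma)$ once, at the start. Give it the sub-probability law $\nu_+$ on $\{\sigma=1\}$ and $\nu_-$ on $\{\sigma=-1\}$, where $\nu=\nu_+-\nu_-$ is the Jordan decomposition. Put the remaining mass at $(0,0,0,0)$. Use the score $\theta_t$ at step $t\le3$ and the zero score afterwards. In the two processes, let $R_3$ be Bernoulli with mean

$$\frac12\pm\frac\sigma4\,\mathbf 1\{(A_1,A_2,A_3)=a^*\}.$$

Since $\mathbb E\sigma=g_\nu(0)$, the values differ as stated.

The joint law of $Z$ and the actions is the same in both processes. The reward laws differ only when the first three actions equal $a^*$. Given this event and $Z=z$, the reward means are

$$\frac12\pm\frac{g_\nu(z)}{4\,\mathbb E\prod_{t\le3}F_{\theta_t,a^t}(z)} .$$

They lie in $[\frac14,\frac34]$, and the denominator is bounded below on $I$ by compactness. The divergence bound follows. □

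Let $\zeta_1,\dots,\zeta_p\in\mathcal Z$ be a nonempty set of points with distinct arguments, closed under conjugation. Define

$$D_*=\mathbb C\setminus\bigcup_{j=1}^p[1,\infty)\zeta_j,\qquad\chi(z)=(1-z/\zeta_1)^{-1/2}(1-z/\bar\zeta_1)^{-1/2}, \tag{7}$$

using principal branches. The set $D_*$ is admissible and contains $\mathcal D$. The function $\chi$ is analytic on $D_*$ and positive on $\mathbb R$, with $\chi(0)=1$. Put $J=[0,z_1]$.

The next lemma is the central step. It approximates $\chi f$, for any bounded analytic $f$, with exponentially small error, using a measure whose norm grows at an arbitrarily small exponential rate.

**Lemma A.4.** *Fix $\varepsilon,L>0$. For all large $k$, and every analytic $f$ on $D_*$ that is real on $\mathbb R$ and bounded by one, there is a signed measure $\nu$ on $\Theta^3$ with*

$$\|\nu\|\le e^{3\varepsilon k},\qquad\sup_J|g_\nu-\chi f|\le e^{-Lk}.$$

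*Proof.* **Step 1. Represent $\chi f$ by poles on the rays.** By Fatou's theorem, $f$ has boundary values almost everywhere on each side of each ray. The factor $\chi$ has integrable singularities at two of the tips and is $O(1/|z|)$ at infinity. Apply Cauchy's formula on a contour that follows both sides of the rays inside a large disc. Let the contour approach the rays, and then let the radius grow. This gives

$$\chi(z)f(z)=\frac1{2\pi i}\sum_j\int_{[1,\infty)\zeta_j}\frac{\Delta(\zeta)}{1-z/\zeta}\,\frac{d\zeta}{\zeta},$$

where $\Delta$ is the jump of $\chi f$ across the ray. We have $|\Delta|\le2|\chi|$, and $|\chi(\zeta)/\zeta|$ is integrable along every ray. Substituting $\zeta=\zeta_j/s$, we obtain complex measures $\mu_j$ on $(0,1]$ such that

$$\chi(z)f(z)=\sum_j\int\frac{d\mu_j(s)}{1-sz/\zeta_j},\qquad\|\mu_j\|\le C. \tag{8}$$

The constant does not depend on $f$.

**Step 2. Produce the poles with the first action vector.** Choose $\theta^j\in\Theta$ with $N_{\theta^j}(\zeta_j)=0$. The function

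$$\Phi_j(w)=\frac{N_{\theta^j}(w)\,e^{-w\theta^j(a^1)}}{1-w/\zeta_j}=\sum_{\ell\ge0}b_{j\ell}w^\ell$$

is entire, because its numerator vanishes at $\zeta_j$. For real $z$ and $s\in(0,1]$,

$$\frac1{1-sz/\zeta_j}=F_{s\theta^j,a^1}(z)\,\Phi_j(sz),$$

and $s\theta^j\in\Theta$. Push the measure $b_{j\ell}s^\ell\,d\mu_j(s)$ forward under $s\mapsto s\theta^j$, sum over $j$, and call the real part $\alpha_\ell$. Inserting the last display into (8) and taking real parts gives, for $z\in J$,

$$\chi(z)f(z)=\sum_{\ell\ge0}z^\ell\int_\Theta F_{\theta,a^1}(z)\,d\alpha_\ell(\theta),\qquad\|\alpha_\ell\|\le\gamma_\ell:=C\sum_j|b_{j\ell}|. \tag{9}$$

The numbers $\gamma_\ell$ do not depend on $f$. Since each $\Phi_j$ is entire, $\gamma_\ell^{1/\ell}\to0$. This also justifies exchanging the sum and the integral.

**Step 3. Produce the monomials with the other two action vectors.** Let $h_0=\min\{h,1,1/(2z_1)\}$. For $s\in[0,1]$, the score $\theta_s(a)=sh_0a_1$ belongs to $\Theta$. For either fixed vector $a\in\{a^2,a^3\}$,

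$$F_{\theta_s,a}(z)=1+a_1\tanh(sh_0z)=\sum_{i\ge0}c_i(sh_0z)^i .$$

Here $c_0=1$ and $c_i=0$ for positive even $i$. For odd $i$, the partial fraction expansion of $\tanh$ gives

$$|c_i|=2(2/\pi)^{i+1}\sum_{j\ge1\text{ odd}}j^{-(i+1)}\in[2^{-i},1].$$

Let $M=\lceil(L+3\varepsilon)k/\log2\rceil$ and $r\in(0,1)$. Suppose a polynomial of degree at most $M$ is bounded by one on $[0,1]$. By Bernstein's inequality it is bounded by $e^{M\beta(r)}$ on the circle $|s|=r$, where $\beta(r)$ depends only on $r$ and tends to zero with $r$. Its $\ell$th coefficient is thus at most $r^{-\ell}e^{M\beta(r)}$ in modulus. By the Hahn–Banach and Riesz theorems, for each $\ell\le M$ there is a signed measure $\tau$ on $[0,1]$ with

$$\int s^i\,d\tau=\mathbf 1\{i=\ell\}\quad(0\le i\le M),\qquad\|\tau\|\le r^{-\ell}e^{M\beta(r)}.$$

Fix $r$ so small that $M\beta(r)\le\varepsilon k/2$ for all large $k$. Then fix $\delta\in(0,L)$ so small that $(2/(rh_0))^\delta\le e^{\varepsilon/2}$.

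Suppose $\ell\le\delta k$ is zero or odd. The measure $\tau'=\tau/(c_\ell h_0^\ell)$ has norm at most $e^{\varepsilon k}$. Since $h_0z\le\frac12$ on $J$,

$$\sup_{z\in J}\Big|\int F_{\theta_s,a}(z)\,d\tau'(s)-z^\ell\Big|\le e^{\varepsilon k}2^{-M}.$$

Also $z^\ell\le e^{\varepsilon k}$ on $J$.

Every nonnegative integer is the sum of two integers that are each zero or positive and odd. Take the product of the two corresponding measures, one for $a^2$ and one for $a^3$. For every $\ell\le\delta k$ this gives a signed measure $\tau_\ell$ on $\Theta^2$ with

$$\|\tau_\ell\|\le e^{2\varepsilon k},\qquad\sup_{z\in J}\Big|\int F_{\theta_2,a^2}(z)F_{\theta_3,a^3}(z)\,d\tau_\ell-z^\ell\Big|\le3e^{2\varepsilon k}2^{-M}\le3e^{-(L+\varepsilon)k}. \tag{10}$$

**Step 4. Combine the measures.** Let $\nu=\sum_{\ell\le\delta k}\alpha_\ell\otimes\tau_\ell$. Then $\|\nu\|\le e^{2\varepsilon k}\sum_\ell\gamma_\ell\le e^{3\varepsilon k}$ for large $k$. The functions $F_{\theta,a^1}$ are uniformly bounded on $J$, so (9) and (10) give

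$$\sup_J|g_\nu-\chi f|\le Ce^{-(L+\varepsilon)k}+C\sum_{\ell>\delta k}\gamma_\ell z_1^\ell .$$

Since $\gamma_\ell^{1/\ell}\to0$, the last sum decays faster than any exponential in $k$. The total is at most $e^{-Lk}$ for large $k$. □

**Lemma A.5.** *The infimum of $\omega(D_*)$ over the domains in (7) equals $\omega$.*

*Proof.* Enumerate a dense subset of $\mathcal Z$. Let $D_p$ be the complement of the rays that start at its first $p$ points and their conjugates. Discarding redundant rays puts $D_p$ in the form (7).

For Brownian motion from zero, let $t_p$ be the exit time from $D_p$, and let $t_{\mathcal Z}$ and $t_I$ be the hitting times of $\mathcal Z$ and $I$. The times $t_p$ are nonincreasing and at least $t_{\mathcal Z}$.

By the strong Markov property, the path makes a loop around its position at $t_{\mathcal Z}$ arbitrarily soon after that time. This loop surrounds a point of the dense subset, so it meets that point's ray. Hence $t_p\downarrow t_{\mathcal Z}$ almost surely. Since $t_I\ne t_{\mathcal Z}$,

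$$\omega(D_p)=\mathbb P(t_I<t_p)\to\mathbb P(t_I<t_{\mathcal Z})=\omega .$$

Finally, $\omega(D_*)\ge\omega$ for every $D_*$, because $D_*\supset\mathcal D$. □

**Completion of the proof.** Fix $D_*$. Let $\varphi_*,\lambda_*,\rho_*$ be given by Lemma A.1, and put $\omega_*=\omega(D_*)$. The function $f_k=\lambda_*^{-k}\,\mathsf T_k\circ\varphi_*$ is real on $\mathbb R$ and satisfies

$$\sup_{D_*}|f_k|\le1,\qquad\sup_I|f_k|\le\lambda_*^{-k},\qquad|f_k(0)|\ge\tfrac12(\rho_*/\lambda_*)^k=\tfrac12\lambda_*^{-k\omega_*}.$$

For any $\varepsilon'>0$, apply Lemma A.4 to $f_k$ with $\varepsilon'$ and $L=\log\lambda_*$. Multiply the resulting measure by $e^{-3\varepsilon'k}$. Since $\omega_*<1$, for large $k$ we obtain a measure $\nu$ with

$$\|\nu\|\le1,\qquad\sup_I|g_\nu|\le Ce^{-3\varepsilon'k}\lambda_*^{-k},\qquad|g_\nu(0)|\ge\tfrac14e^{-3\varepsilon'k}\lambda_*^{-k\omega_*}.$$

Take $k=\lceil\log n/(2\log\lambda_*)\rceil$. For the two processes of Lemma A.3, the divergence between the laws of $n$ trajectories is at most $Ce^{-6\varepsilon'k}$, which tends to zero. Le Cam's two-point bound [21, Chapter 2] states that bounded divergence forces an expected error of at least a constant times the difference in values. Every estimator therefore has worst-case expected error at least

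$$c\,n^{-\omega_*/2-3\varepsilon'/(2\log\lambda_*)}.$$

Use Lemma A.5 to choose $D_*$ with $\omega_*<\omega+\varepsilon$, and then choose $\varepsilon'$ small. This proves part (ii). □

For $\Theta_{\rm sep}$ with $d\ge3$, use the first three coordinates of $A_1$ in place of $A_1,A_2,A_3$, and pay the reward at step one. Given the confounder, their probabilities factor into three one-action softmax probabilities. The one-action class has the same zero set $\mathcal Z$, so the same proof applies for every $T\ge1$.

### A.4 Proofs of Theorem 5.2 and Proposition 6.1

**Theorem 5.2.** Suppose $\operatorname{dist}(\mathcal Z_d,[0,z_0])\ge\delta>0$. Then $\omega_d$ is at least the probability of hitting $I$ before leaving the open $\delta$-neighbourhood of $[0,z_0]$. This probability is positive and does not depend on $d$.

For the converse, by compactness it suffices to consider points $\zeta_d\in\mathcal Z_d$ converging to some $x\in[0,z_0]$. Stop a Brownian path from zero when it first hits $I$. We show that, almost surely, the stopped path meets $\mathcal Z_d$ for all large $d$. Dominated convergence then gives $\omega_d\to0$.

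If $x=0$, the path contains a loop surrounding zero. For large $d$ this loop surrounds $\zeta_d$, so it meets the ray $[1,\infty)\zeta_d$.

If $x>0$, the stopped path is compact, avoids $x$, and ends at a real point greater than $x$. For large $d$, this endpoint is separated from zero by the curve made of the segment $[\zeta_d,\bar\zeta_d]$ and the two rays starting at its ends. The segment shrinks to $x$, so the path eventually avoids it. The path must therefore meet one of the rays. □

**Proposition 6.1.** Let $N_d(w)=\mathbb E\exp\{w(\sum_i\epsilon_i)^2/(2d)\}$, where the $\epsilon_i$ are independent random signs. The set $\mathcal Z_d$ consists of the outward rays from the zeros of $N_d$ and of $\cosh$. If $\xi$ is standard Gaussian and $0\le w<1$, then

$$1\le N_d(w)=\mathbb E\big[\cosh^d(\xi\sqrt{w/d})\big]\le\mathbb Ee^{w\xi^2/2}=(1-w)^{-1/2}. \tag{11}$$

Thus the $N_d$ are locally uniformly bounded on $\{\operatorname{Re}w<1\}$. For real $w\le0$ they converge to $(1-w)^{-1/2}$ by the central limit theorem. By Vitali's theorem, they converge locally uniformly on the half-plane.

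Suppose $z_0<1$. The limit has no zeros, so $\mathcal Z_d$ avoids the disc $|w|\le(1+z_0)/2$ for large $d$. By Theorem 5.2, and because each $\omega_d$ is positive, $\inf_d\omega_d>0$.

Suppose $z_0\ge1$, and suppose that a fixed convex open neighbourhood $V$ of $[0,z_0]$ avoids $\mathcal Z_d$ for infinitely many $d$. For these $d$, take the analytic branch of $d^{-1}\log N_d$ on $V$ that vanishes at zero. Its real part is at most $|w|/2$, so a subsequence converges locally uniformly to an analytic function. By (11), the limit vanishes on $[0,1)$, and hence on $V$.

However, $V$ contains a real point $w>1$. Cramér's theorem gives

$$\liminf_dd^{-1}\log N_d(w)\ge(w-1)x^2/2-O(x^4)>0$$

for small $x>0$, a contradiction. Hence $\operatorname{dist}(\mathcal Z_d,[0,z_0])\to0$, and Theorem 5.2 gives $\omega_d\to0$. □

### A.5 Proof of Corollary 5.3

**(i)** Fix $t$ and $s$, and keep the trajectories with $S_t=s$. Among them, $Z$ has density at least $c_0p_0$. Their number is at least $c_0n/2$, except with exponentially small probability.

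Let $Y'$ be $R_t$ or, for $t<T$, the indicator $\mathbf 1\{S_{t+1}=s'\}$. The regression of $2^d\pi_t(A_t\mid s)Y'$ on $Z=z$ is

$$\sum_a\pi_t(a\mid s)\,\mathbb E\big[F_{\theta_t,a}(z)\,\mathbb E(Y'\mid S_t,U_t,A_t=a)\,\big|\,S_t=s\big].$$

The law of $U_t$ given $S_t$ does not depend on $z$. This function is therefore analytic on $\mathcal D$, with local bounds that do not depend on $T$. At zero it equals the mean reward or transition probability under $\pi$. Lemma A.2 estimates each such quantity with expected error at most $Cn^{-\omega/2+\varepsilon}$.

Project the estimated transition rows onto the simplex in $\ell_1$, which at most doubles their errors. Estimate the initial law empirically and evaluate the resulting Markov chain. Its average reward has error at most the sum of three terms: the initial $\ell_1$ error, the sum over $t$ of the largest row error, and the average over $t$ of the largest reward error. Taking expectations proves (i).

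**(ii)** Write the mean reward as $b_0+\sum_ib_ia_i$, with coefficients depending on $X_1$. Since rewards lie in $[0,1]$, we have $|b_0|+\sum_i|b_i|\le1$. For the target vector $a^*$, use the response

$$Y=R_1\Big(1+\sum_ia_i^*A_{1,i}\Big),$$

whose weight is the pseudoinverse weight of [20] for uniform logging. Then $|Y|\le d+1$.

Given $X_1$ and $Z=z$, the actions are independent with means $\tanh(zh_i)$. The conditional mean of $Y$ is thus a polynomial of degree at most two in these means, and the absolute values of its coefficients sum to at most $d+1$. Its average over $X_1$ is analytic on $\mathcal D$. On each compact subset it is bounded by $C(d+1)$, with $C$ independent of $d$. At zero it equals $\mathbb E[b_0+\sum_ib_ia_i^*]=\eta^\pi$. Since $\mathcal D$ does not depend on $d$, Lemma A.2 proves (ii). □
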